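\documentclass[conference,10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Full-Cooperation Capacity with Finite Cooperation Power in Two Classes of Gaussian Multi-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies full-duplex Gaussian multi-way channels with fixed, known gains. It asks whether two nodes that cooperate with finite power can receive at exactly the rate of one node that owns all their antennas. For the three-way channel with any numbers of antennas and non-zero link matrices, a necessary and sufficient condition is derived. For two single-antenna nodes that both hear the water-filling signal of the third node, the condition is that this signal has two spatial streams. If the condition holds and the two nodes' powers exceed a finite threshold, the equal-rate capacity is the MIMO capacity out of the third node. If it fails, a gap remains at all finite powers. The scheme is then applied to two pairs of single-antenna nodes. If the optimal MIMO signal of the first pair has a non-singular, non-diagonal covariance at the second pair, and the gains within the pairs exceed a finite threshold, the sum capacity from the first pair to the second is exactly the $2\times2$ MIMO capacity. Under an explicit condition on the return links, half of this value is the equal-rate capacity of the four-way channel.
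\end{abstract}

\section{Introduction}

In a multi-way channel, every node sends a message to all the others while listening to them. Ong~\cite{ong} found the equal-rate capacity of the sender-symmetrical and the reciprocal phase-fading three-way channels. In both cases the bottleneck is a cut with one node on its receiving side. The decode-forward region of Xie~\cite{xie}, which applies to any number of nodes, likewise uses one receiver across each cut. Neither reaches the outer bound in~\cite{ong} that separates one node from the other two. To meet that bound, two nodes must do as well as a single receiver that sees both of their outputs.

Whether finite cooperation can do this is Cover's problem for the relay channel~\cite{cover87}. The known answers for scalar Gaussian channels with independent noises are negative. Wu, Barnes, and \"Ozg\"ur~\cite{wbo} showed that no finite-rate relay link suffices in the symmetric case. El Gamal, Gohari, and Nair~\cite{egn} showed that the cut-set bound is strictly loose for every scalar Gaussian relay channel with non-zero gains. Amplify-forward can meet the bound if the relay acts without delay~\cite{ehm}, but the standard model forbids this.

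The same question underlies virtual multiple-input multiple-output (MIMO) systems, where nearby nodes imitate an antenna array~\cite{hm}. Ng et al.~\cite{ng} obtained rates that approach the MIMO capacity as the cooperation gain grows. Capacity is known to within a constant gap for the MIMO relay channel~\cite{jinkim} and the unicast three-way channel~\cite{chaaban}. The same holds for the sum capacity of interference channels with in-band source or destination cooperation~\cite{pvs,pvd}. These results do not say whether the MIMO value is ever attained.

We show that it is attained, with strictly causal nodes and finite power, on an open set of channels. Quantizing and forwarding loses the quantization residual. In our scheme a node sends the quantization index digitally and the residual in analog form, in the same band. The residual adds over the air to the next signal received by the other node, and it meets no noise beyond what that signal already contains. The two nodes can therefore apply a two-tap matrix filter to their joint observations with no error. We choose the filter so that each layer of a superposition code can be decoded without loss from the filter output at one node. A converse shows that, in the three-way channel, no code attains the MIMO value when this construction is unavailable.

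The closest earlier scheme is that of Prabhakaran and Viswanath~\cite{pvd}. Their destinations forward analog signals in band, and their sources prefilter so that interference is nulled. Modulo reduction is a familiar way to bound the power of an analog signal; see, e.g.,~\cite{bys}. Our converse builds on the information-constrained couplings of Bai, Wu, and \"Ozg\"ur~\cite{bwo}, and on the rectangle property of interactive protocols~\cite{kn}.

\subsection{Main Results}

All gains are fixed and known, so there is no phase fading. We obtain
\begin{enumerate}
\item a necessary and sufficient condition for a multi-antenna three-way channel with non-zero links to attain the MIMO capacity out of one node with finite power at the other two (Theorem~\ref{thm:three});
\item under this condition, the equal-rate capacity when those two powers exceed a finite threshold (Theorem~\ref{thm:three});
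\item the capacity region from one pair of single-antenna nodes to another, when the optimal received signal covariance is non-singular and non-diagonal and the gains within the pairs exceed a finite threshold; and, under a further condition on the return links, the equal-rate capacity of this four-way channel (Theorem~\ref{thm:four}).
\end{enumerate}

\section{Channel Model}

Node $i$ sends a complex vector $X_i$, and node $j$ receives
\begin{equation}
Y_j=\sum_{i\ne j}G_{ij}X_i+Z_j .
\end{equation}
The matrix $G_{ij}$ of the link $i\to j$ is fixed and known to all nodes. The noises $Z_j\sim\mathcal{CN}(0,I)$ are independent across nodes and channel uses. Logarithms are natural, and the norm of an array is its Frobenius norm.

A code of length $n$ has the following parts:
\begin{itemize}
\item independent messages $W_i$, each uniform on $\{1,\dots,\lceil e^{nR_i}\rceil\}$;
\item encoders $X_i[t]=f_{it}(W_i,Y_i[1],\dots,Y_i[t-1])$ that satisfy $\sum_t E\|X_i[t]\|^2\le nP_i$, where $0<P_i<\infty$;
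\item a decoder at each node, which estimates all other messages from that node's message and outputs.
\end{itemize}
A rate tuple is achievable if the probability $P_{\rm e}$ of any decoding error can be made to vanish as $n\to\infty$. The capacity region is the closure of the set of achievable tuples. The {\em equal-rate capacity} is the supremum of the $R$ for which $(R,\dots,R)$ is achievable.

We study two networks. In each, we single out two {\em listeners} and call the other nodes {\em senders}.
\begin{enumerate}
\item In the {\em three-way channel}, node 1 is the sender and nodes 2 and 3 are the listeners. The numbers of transmit and receive antennas are arbitrary.
\item In the {\em four-way channel}, nodes 1 and 2 are the senders and nodes 3 and 4 are the listeners. All signals are scalars and all $P_i=1$.
\end{enumerate}

Denote the listeners by $a$ and $b$. Let $X_{\rm s}$ stack the senders' inputs, let $Z=(Z_a,Z_b)$, and let $H$ be the matrix from $X_{\rm s}$ to $(Y_a,Y_b)$. If both listeners were silent, they would receive $U=(U_a,U_b)=HX_{\rm s}+Z$. In general,
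\begin{equation}\label{eq:listen}
Y_a=U_a+G_{ba}X_b,\qquad Y_b=U_b+G_{ab}X_a .
\end{equation}
The {\em full-cooperation capacity} is
\begin{equation}\label{eq:C}
C=\max_K\,\log\det(I+HKH^\dagger),
\end{equation}
where $K$ ranges over the covariances of $X_{\rm s}$ that meet each sender's power constraint. For a maximizer $K^\star$, put
\begin{equation}
\Lambda=HK^\star H^\dagger,\quad \Sigma=I+\Lambda,\quad M=I-\Sigma^{-1}.
\end{equation}
By strict concavity of $\log\det$, these matrices do not depend on the maximizer. The matrices $M$ and $\Lambda$ have the same range.

For matrices acting on $U$, subscripts denote blocks. Thus $\Lambda_{ba}$ has the rows of $b$ and the columns of $a$, and a single subscript denotes a block row. Let $\mathcal B_k$ be the coordinate subspace of listener $k$. Let $\mathcal R_k=\ran\Lambda_{kk}$, which is the projection of $\ran\Lambda$ on $\mathcal B_k$. Let $\Pi_k$ be the orthogonal projector onto $\mathcal R_k$. We write $\Lambda^+$ for the pseudoinverse.

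\begin{definition}\label{def:split}
The channel is {\em splittable} if
\begin{equation}\label{eq:S1}
\rank\Lambda=\rank\Lambda_{aa}+\rank\Lambda_{bb}
\end{equation}
and
\begin{equation}\label{eq:S2}
\begin{aligned}
\ran(\Lambda^+)_{ba}&\subseteq\ran(\Pi_bG_{ab}),\\
\ran(\Lambda^+)_{ab}&\subseteq\ran(\Pi_aG_{ba}).
\end{aligned}
\end{equation}
\end{definition}

Condition \eqref{eq:S1} is equivalent to $\ran\Lambda=\mathcal R_a\oplus\mathcal R_b$. Condition \eqref{eq:S2} holds automatically if $G_{ab}$ and $G_{ba}$ have full row rank. Suppose that the listeners have one antenna each, that the links between them are non-zero, and that $\Lambda_{aa},\Lambda_{bb}>0$. Then the channel is splittable exactly when $\rank\Lambda=2$. The definition does not involve the listeners' powers.

\section{Outer Bounds to the Capacity Region}

\subsection{For All Channels}

The cut-set theorem~\cite[Thm.~15.10.1]{ct}, applied between the senders and the listeners, gives the following bound.

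\begin{lemma}\label{lem:cut}
If each sender's message is reliably decoded by at least one listener, the senders' rates sum to at most $C$.
\end{lemma}

\subsection{For Three-Way Channels That Are Not Splittable}

\begin{lemma}\label{lem:strict}
Consider a three-way channel that is not splittable, with zero link matrices allowed. For all finite $P_2,P_3$ there is a $\delta>0$ such that every achievable triple has $R_1\le C-\delta$. This holds even if only one listener must decode $W_1$.
\end{lemma}

We will correlate the listeners' noises slightly, without changing the law of either listener's view. This leaves the decoding probability unchanged and lowers the mean information density. The next lemma supplies the correlation. It is stated over the reals, with $\Cov(A,A')=E\langle A-EA,A'-EA'\rangle$.

\begin{lemma}\label{lem:couple}
Fix $\kappa>0$ and linear maps $Q_k:\mathbb R^{d_k}\to\mathbb R^r$, $k\in\{a,b\}$, with $\rank Q_a+\rank Q_b>r$. There is a $\delta_0>0$ for which the following holds for every $n$. Let $\xi_k=(\xi_k[1],\dots,\xi_k[n])$ have a positive density on $\mathbb R^{nd_k}$, and let
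\[
A_k[t]=Q_k\xi_k[t]+g_{kt}(\xi_k[1],\dots,\xi_k[t-1])
\]
for measurable functions $g_{kt}$. Suppose that $E\|A_k\|^2\le\kappa n$, and that the divergence of the law of $\xi_k$ from $\mathcal N(0,I)$ is at most $\kappa n$. Then some coupling of $\xi_a$ and $\xi_b$ satisfies
\begin{equation}
2\Cov(A_a,A_b)-I(\xi_a;\xi_b)\ge\delta_0n .
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:couple}]
Put $r_k=\rank Q_k$. Use the right singular vectors of $Q_k$ as coordinates in $\mathbb R^{d_k}$, with the $r_k$ non-zero singular values first.

Fix $k$, and list the scalar entries $\xi_1,\xi_2,\dots$ of the sequence in order of time. Apply to each $\xi_j$ its conditional distribution function given the earlier entries, and then the standard normal quantile function. The results $\omega_j$ are independent standard Gaussians. Given the earlier entries, $\xi_j=\tau_j(\omega_j)$ for an increasing, locally absolutely continuous $\tau_j$.

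Let $D_j\ge0$ be the $j$-th term in the chain rule for the divergence, so that $\sum_jD_j\le\kappa n$. As in~\cite{bwo}, Gaussian integration by parts and Jensen's inequality give
\begin{align}
\log E[\xi_j\omega_j]&=\log E\tau_j'(\omega_j)\ge E\log\tau_j'(\omega_j)\nonumber\\
&=h(\xi_j|\xi_1,\dots,\xi_{j-1})-\tfrac12\log(2\pi e)\nonumber\\
&=\tfrac12E\xi_j^2-D_j-\tfrac12\ \ge\ -D_j-\tfrac12 .\label{eq:stein}
\end{align}

Write $\boldsymbol\omega_k$ for the whole Gaussian vector, and let $L_k=E[A_k\boldsymbol\omega_k^{\mathsf T}]$. Bessel's inequality gives $\|L_k\|^2\le\kappa n$. The matrix $L_k$ is block lower triangular in time. Since $g_{kt}$ depends only on earlier times, the $t$-th diagonal block is $Q_kE[\xi_k[t]\boldsymbol\omega_k[t]^{\mathsf T}]$. The expectation in this product is itself lower triangular.

At each time, keep the first $r_k$ columns of $L_k$, and keep the rows along the first $r_k$ left singular vectors of $Q_k$. This gives a triangular matrix of order $nr_k$. By \eqref{eq:stein}, its determinant is at least $e^{-\kappa'n}$, where $\kappa'>0$ depends only on $\kappa,Q_a,Q_b$. Hence the product of the $nr_k$ largest singular values of $L_k$ is at least $e^{-\kappa'n}$. Since $\log s\le s^2$, at most $n/4$ of these values lie below $\eta=e^{-4(\kappa+\kappa')}$.

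The left singular vectors of $L_k$ with singular value at least $\eta$ therefore span a subspace of $\mathbb R^{nr}$ of dimension at least $nr_k-n/4$. As $r_a+r_b\ge r+1$, the subspaces for $a$ and $b$ intersect in dimension $m\ge n/2$. Let the columns of $\Upsilon$ be an orthonormal basis of the intersection. Then $O_k=\eta L_k^+\Upsilon$ is a contraction, and $L_kO_k=\eta\Upsilon$.

For $0<\rho\le\frac12$, make $\boldsymbol\omega_a$ and $\boldsymbol\omega_b$ jointly Gaussian with cross-covariance $\rho O_aO_b^{\mathsf T}$. This defines a coupling with
\[
I(\xi_a;\xi_b)\le-\tfrac m2\log(1-\rho^2)\le nr\rho^2 .
\]
Expand $A_a$ and $A_b$ in Hermite polynomials, in the singular coordinates of the cross-covariance. The terms of degree one contribute $\rho\tr(L_aO_aO_b^{\mathsf T}L_b^{\mathsf T})=\rho\eta^2m$ to the covariance. Polynomials with different indices are uncorrelated. Those with the same index, of degree $p$, have correlation at most $\rho^p$. By Cauchy--Schwarz, the terms of degree at least two contribute at most $\rho^2\kappa n$ in absolute value. So
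\[
2\Cov(A_a,A_b)-I(\xi_a;\xi_b)\ge n\big[\rho\eta^2-(2\kappa+r)\rho^2\big].
\]
Choosing $\rho=\eta^2/(4\kappa+2r)$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:strict}]
{\em Step 1: A dimension count.} Let $\mathcal A_a=\mathcal B_a\oplus\ran G_{ab}$, where $\ran G_{ab}\subseteq\mathcal B_b$. Define $\mathcal A_b$ symmetrically.

Suppose that $\mathcal R_k\subseteq M\mathcal A_k$ for both $k$. Then $\ran\Lambda=\mathcal R_a\oplus\mathcal R_b$, which is \eqref{eq:S1}. With $\Pi=\diag(\Pi_a,\Pi_b)$, it follows that $M^+M=\Pi$ and $M^+=\Pi+\Lambda^+$. Applying $M^+$ to the two inclusions gives \eqref{eq:S2}. Since the channel is not splittable, we may therefore assume that $\mathcal R_a\not\subseteq M\mathcal A_a$.

Put $\mathcal E=M\mathcal A_a$, with orthogonal projector $\Pi_{\mathcal E}$. The space $\mathcal E\cap\mathcal B_a$ is then a proper subspace of $\mathcal R_a$. It is also the orthogonal complement of $\Pi_{\mathcal E}\mathcal B_b$ in $\mathcal E$. As $M\succeq0$, we have $\dim M\mathcal B_a=\rank M_{aa}=\dim\mathcal R_a$. Hence
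\begin{equation}\label{eq:dim}
\dim M\mathcal B_a+\dim\Pi_{\mathcal E}\mathcal B_b>\dim\mathcal E .
\end{equation}

{\em Step 2: Conditional independence.} Fix a code of length $n$. Split the noises into independent $\mathcal{CN}(0,I/2)$ parts:
\[
Z_a=\zeta_{ba}+\xi_a,\quad Z_b=\zeta_{ab}+\xi_b,\quad Z_1=\zeta_{a1}+\zeta_{b1}.
\]
Let $T_a=(G_{ab}X_a+\zeta_{ab},\,G_{a1}X_a+\zeta_{a1})$, and abbreviate its signal part as $G_aX_a$. Define $T_b$ and $G_b$ symmetrically. Let $T$ consist of all the messages and the two sequences $T_a,T_b$.

The sequence $Y_1$, and hence $X_1$, is a causal function of $T$. For each listener $k$, so is $Y_k-\xi_k$. Thus $X_k[t]$ is a function of the messages and of $T_a,T_b,\xi_k$ before time $t$. Given the messages, the joint density of $(T_a,T_b,\xi_a,\xi_b)$ is
\[
\prod_{k\in\{a,b\}}\prod_{t=1}^n\phi(\xi_k[t])\,\phi\big(T_k[t]-G_kX_k[t]\big),
\]
where $\phi$ denotes a $\mathcal{CN}(0,I/2)$ density. So, given $T$, the sequences $\xi_a$ and $\xi_b$ are independent and have positive densities.

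Given $\xi_b$, the messages, and the past of $T_a$ and $T_b$, the input $X_b[t]$ is known. The chain rule therefore gives
\begin{align}
I(\xi_a;T)&\le I(\xi_a;T|\xi_b)\nonumber\\
&\le\sum_t\big[h(T_a[t])-h(\zeta_{ab}[t],\zeta_{a1}[t])\big]\nonumber\\
&\le2n\|G_a\|^2P_a .\label{eq:leak}
\end{align}
The same bound holds for $b$.

{\em Step 3: A change of measure.} Let $\mathsf P$ be the law of $(T,\xi_a,\xi_b)$, and define
\[
\iota=\sum_{t=1}^n\big(C+U[t]^\dagger\Sigma^{-1}U[t]-\|U[t]-HX_1[t]\|^2\big).
\]
Optimality in \eqref{eq:C} implies $\tr[\Sigma^{-1}(HKH^\dagger-\Lambda)]\le0$ for every admissible $K$. Taking $K=\frac1n\sum_tE[X_1[t]X_1[t]^\dagger]$ shows that $E_{\mathsf P}\iota\le nC$.

The $t$-th term of $\iota$ is the log-likelihood ratio of $\mathcal{CN}(HX_1[t],I)$ to $\mathcal{CN}(0,\Sigma)$, evaluated at $U[t]$. Hence $d\mathsf Q=e^{-\iota}d\mathsf P$ defines a probability law under which the $U[t]$ are i.i.d.\ and independent of the messages. By \eqref{eq:listen}, the listeners' outputs are functions of $W_a$, $W_b$, and the sequence $U$. So a listener decodes $W_1$ correctly with $\mathsf Q$-probability at most $e^{-nR_1}$.

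Let $\tilde{\mathsf P}$ be any law with the same $(T,\xi_a)$ and $(T,\xi_b)$ marginals as $\mathsf P$. Correct decoding at listener $k$ is an event determined by $(T,\xi_k)$. For a listener that must decode $W_1$, it has $\tilde{\mathsf P}$-probability at least $1-P_{\rm e}$. By data processing,
\begin{align}
(1-P_{\rm e})nR_1-\log2&\le D(\tilde{\mathsf P}\|\mathsf Q)\nonumber\\
&=D(\tilde{\mathsf P}\|\mathsf P)+E_{\tilde{\mathsf P}}\iota .\label{eq:dp}
\end{align}

{\em Step 4: The choice of $\tilde{\mathsf P}$.} The vector $U[t]$ is the sum of a function of $T$ and the two vectors
\[
\Gamma_a[t]=\begin{bmatrix}\xi_a[t]\\-G_{ab}X_a[t]\end{bmatrix},\quad
\Gamma_b[t]=\begin{bmatrix}-G_{ba}X_b[t]\\ \xi_b[t]\end{bmatrix}.
\]
Put $A_a[t]=M\Gamma_a[t]$ and $A_b[t]=\Pi_{\mathcal E}\Gamma_b[t]$. Both lie in $\mathcal E$. The part of $\iota$ that is quadratic in $U$ is $-\sum_tU[t]^\dagger MU[t]$. Thus, for integrable functions $\iota_a$ and $\iota_b$,
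\[
\iota=\iota_a(T,\xi_a)+\iota_b(T,\xi_b)-2\,\mathrm{Re}\sum_tA_a[t]^\dagger A_b[t].
\]

Condition on $T$ and pass to real coordinates, in which the unconditional law of $2\xi_k$ is $\mathcal N(0,I)$. The sequences $A_k$, viewed as functions of $2\xi_k$, have the form in Lemma~\ref{lem:couple}. The rank hypothesis of that lemma follows from \eqref{eq:dim}. By \eqref{eq:leak} and the power constraints, the two conditional divergences and the two conditional second moments have total mean at most $\kappa n/2$. Here $\kappa$ depends only on the channel and the powers. By Markov's inequality, all four are at most $\kappa n$ with probability at least $\frac12$.

For such values of $T$, let $\tilde{\mathsf P}$ use the coupling of Lemma~\ref{lem:couple}, whose construction is measurable in $T$. For the other values, keep $\xi_a$ and $\xi_b$ independent. The means of $\iota_a$ and $\iota_b$ do not change, and $D(\tilde{\mathsf P}\|\mathsf P)=I_{\tilde{\mathsf P}}(\xi_a;\xi_b|T)$. The right side of \eqref{eq:dp} is therefore at most $nC-n\delta_0/2$. Letting $n\to\infty$ proves the lemma.
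\end{IEEEproof}

\section{Capacity Inner Bound for Splittable Channels}

Assume that the channel is splittable. Each listener projects its output on $\mathcal R_k$ and expresses it in an orthonormal basis. From here on, $U,H,\Lambda,\Sigma,M$ refer to these coordinates. By \eqref{eq:S1}, we now have $\Lambda\succ0$ and $0\prec M\prec I$, and still $C=\log\det\Sigma$. Write $\bar G_{ab}$ and $\bar G_{ba}$ for the projected links.

Time is divided into blocks of $n$ channel uses, with $n$ even. A block of a signal is an array with $n$ columns. The superscript $(t)$ denotes block $t$.

\subsection{Filtering over the Air}

Call a block {\em regular} if each sender $i$ uses energy at most $nP_i$ in it, and each node's noise has at most twice its mean energy.

\begin{lemma}\label{lem:air}
Let $R_0<\infty$, and let $\Psi$ be a square matrix with
\begin{equation}\label{eq:range}
\ran\Psi_a\subseteq\ran\bar G_{ba},\quad \ran\Psi_b\subseteq\ran\bar G_{ab}.
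\end{equation}
There is a strictly causal protocol in which each listener uses energy at most $nP_0$ per block, where $P_0<\infty$ depends neither on $n$ nor on the number of blocks. As long as all blocks are regular, it has two properties.
\begin{enumerate}
\item After block $t$, listener $k$ knows its part $V_k^{(t)}$ of
\begin{equation}
V^{(t)}=U^{(t)}+\Psi U^{(t-1)}
\end{equation}
exactly. Before the first block, $U$ is taken to be zero.
\item In every block, each listener delivers a {\em side message} of $nR_0$ nats to the other. In a three-way channel with non-zero links, node 1 also decodes both side messages.
\end{enumerate}
Here $G_{ab}$ and $G_{ba}$ are assumed to be non-zero.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:air}]
Listener $k$ sends the sum of an analog array $x_k$ and a digital codeword. After decoding and removing the other listener's codeword, the listeners hold
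\[
y_a=U_a+\bar G_{ba}x_b,\qquad y_b=U_b+\bar G_{ab}x_a .
\]
They can then form the respective {\em shares}
\[
\Gamma_a=\begin{bmatrix}y_a\\-\bar G_{ab}x_a\end{bmatrix},\quad
\Gamma_b=\begin{bmatrix}-\bar G_{ba}x_b\\y_b\end{bmatrix},
\]
which satisfy $\Gamma_a+\Gamma_b=U$. The initial shares are zero.

By \eqref{eq:range}, $\Psi_b=\bar G_{ab}\Theta_a$ for some matrix $\Theta_a$. Before block $t$, listener $a$ writes
\[
\Theta_a\Gamma_a^{(t-1)}=q_a^{(t)}+x_a^{(t)},
\]
where $q_a^{(t)}$ is obtained by rounding each entry to a nearest Gaussian integer. Its digital codeword carries $q_a^{(t)}$ and the side message. After the block, listener $b$ computes
\begin{multline*}
y_b^{(t)}+\bar G_{ab}q_a^{(t)}+\Psi_b\Gamma_b^{(t-1)}\\
=U_b^{(t)}+\Psi_b\big(\Gamma_a^{(t-1)}+\Gamma_b^{(t-1)}\big)=V_b^{(t)}.
\end{multline*}
The same is done with $a$ and $b$ exchanged.

It remains to bound the power. The constants $\kappa_1,\kappa_2,\kappa_3$ below depend only on the link matrices, the senders' powers, and $\Psi$. Every entry of $x_k$ has modulus below one. After a regular block, the shares therefore have norm $O(\sqrt n)$, and $\|q_k\|\le\kappa_1\sqrt n$. A volume bound shows that there are at most $e^{\kappa_2n}$ such integer arrays. If $q_k$ is out of this range, the listener sends a default codeword.

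The listeners send their digital codewords in different halves of the block. Each uses a unit beamforming vector that has non-zero gain at all its intended receivers. Let $g_0>0$ be the smallest of these gains. In a regular block, everything else in such a receiver's unprojected half-block has norm below $\kappa_3\sqrt n$. A code of minimum distance $2\kappa_3\sqrt n/g_0$ is therefore decoded without error.

A maximal code with this distance, in the ball of radius $\sqrt{nP'}$ in $\mathbb C^{n/2}$, has at least $(g_0\sqrt{P'}/2\kappa_3)^n$ words. For a finite $P'$, this exceeds $e^{n(\kappa_2+R_0+1)}$. Adding the bounded analog part gives a finite $P_0$.
\end{IEEEproof}

\subsection{Choice of the Filter}

Let $z$ denote a delay of one block, and put $F(z)=I+z\Psi$. All spectra below are functions on the circle $|z|=1$.

\begin{lemma}\label{lem:filter}
For a splittable channel, some $\Psi$ satisfying \eqref{eq:range} gives $FM^{-1}F^\dagger=\diag(\Delta_a,\Delta_b)\succ0$ on $|z|=1$. Consequently,
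\begin{equation}\label{eq:split}
M=F_a^\dagger\Delta_a^{-1}F_a+F_b^\dagger\Delta_b^{-1}F_b .
\end{equation}
If each listener has one coordinate and $\Lambda$ is not diagonal, this $\Psi$ is invertible and has non-zero off-diagonal entries.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:filter}]
Let $D$ be the block-diagonal part of $M^{-1}=I+\Lambda^{-1}$, and write $M^{-1}=D^{1/2}(I+O)D^{1/2}$. The Hermitian matrix $O$ has zero diagonal blocks. So its spectrum is symmetric about zero, and $O^2$ is block diagonal. Since $I+O\succ0$, the eigenvalues of $O$ lie in $(-1,1)$.

Define $\psi(0)=0$ and $\psi(o)=\sqrt{(1-o)/(1+o)}$ for $o\ne0$. Set
\begin{equation}
\Psi=D^{1/2}\psi(O)D^{-1/2}.
\end{equation}
Its range is that of $D^{1/2}OD^{1/2}$, namely
\[
\ran(\Lambda^{-1})_{ab}\oplus\ran(\Lambda^{-1})_{ba}.
\]
Hence \eqref{eq:S2} implies \eqref{eq:range}.

Next, $FM^{-1}F^\dagger=D^{1/2}\chi(O)D^{1/2}$, where $\chi(0)=1$ and, for $o\ne0$,
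\[
\chi(o)=(1+o)|1+z\psi(o)|^2=2+2\sqrt{1-o^2}\,\mathrm{Re}\,z .
\]
The function $\chi$ is positive and even. So $\chi(O)$ is a positive definite function of $O^2$, and it is block diagonal. Inverting gives \eqref{eq:split}.

In the last case of the lemma, $O$ has eigenvalues $\pm o\ne0$. Then $\psi(O)=(I-O)/\sqrt{1-o^2}$, which has both stated properties.
\end{IEEEproof}

\begin{remark}
After filtering, the inverse noise spectrum minus the inverse output spectrum is block diagonal. This is the condition for the least favorable noise of a vector broadcast channel~\cite{yc}. Under that noise, separate receivers lose nothing in sum rate. The listeners thus create, over the air, the noise correlation that normally appears only in a converse.
\end{remark}

\subsection{Layered Coding}

A {\em staircase} is a sequence of continuous Hermitian matrix functions on the circle,
\[
I=N_0\preceq N_1\preceq\dots\preceq N_L=\Sigma ,
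\]
in which each step $\ell$ is assigned to a listener $k=k(\ell)$ and satisfies
\begin{equation}\label{eq:step}
N_{\ell-1}^{-1}-N_\ell^{-1}=F_k^\dagger\Omega_\ell F_k
\end{equation}
for some matrix function $\Omega_\ell$. Let $S_1,\dots,S_L$ be independent stationary circularly symmetric Gaussian processes, where $S_\ell$ has spectrum $N_\ell-N_{\ell-1}$. Their sum is white, with covariance $\Lambda$.

A {\em frame} consists of blocks $0,\dots,B$. For each frame and each layer $\ell$, we draw an independent codebook. Every codeword consists of $n$ independent copies of $(S_\ell^{(0)},\dots,S_\ell^{(B)})$, one for each column. For $0<\epsilon\le\frac12$, the senders transmit
\begin{equation}\label{eq:send}
X_{\rm s}^{(t)}=\sqrt{1-\epsilon}\;K^\star H^\dagger\Lambda^{-1}\sum_\ell S_\ell^{(t)} .
\end{equation}
A sender whose block would have energy above $nP_i$ sends zero instead.

\begin{lemma}\label{lem:layers}
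Fix a staircase and a rate $R<C$. Let the listeners run the protocol of Lemma~\ref{lem:air} with the filter of Lemma~\ref{lem:filter}. For large $B$ and small $\epsilon$, both listeners can decode layer messages of total size $n(B+1)R$ nats per frame. The error probability, averaged over the codebooks, vanishes as $n\to\infty$. Decoding may start at any time after the frame ends, and it takes at most $B+1$ blocks of side messages of rate $2LC$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:layers}]
We have $K^\star H^\dagger\Lambda^{-1}HK^\star\preceq K^\star$. So, with probability tending to one, no block is replaced by zero and all blocks are regular. On this event, $U=\sqrt{1-\epsilon}\sum_\ell S_\ell+Z$.

The layers are decoded in the order $L,\dots,1$. Listener $k=k(\ell)$ subtracts the higher layers from $V_k^{(1)},\dots,V_k^{(B)}$. It decodes layer $\ell$, treating the lower layers as noise, and sends the result to the other listener. Across the $n$ columns, this is a memoryless Gaussian vector channel. Its mutual information is continuous in $\epsilon$, and at $\epsilon=0$ it equals
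\[
I_\ell=\log\frac{\det\mathsf T_B(F_kN_\ell F_k^\dagger)}{\det\mathsf T_B(F_kN_{\ell-1}F_k^\dagger)} .
\]
Here $\mathsf T_B(f)$ is the block Toeplitz matrix with $B$ block rows and symbol $f$.

For a continuous positive definite $f$, Szeg\H{o}'s theorem states that $B^{-1}\log\det\mathsf T_B(f)$ tends to the mean of $\log\det f$ over the circle~\cite{toeplitz}. It applies because $F$ is invertible on the circle. From \eqref{eq:step},
\begin{align*}
N_\ell&=(I+N_\ell F_k^\dagger\Omega_\ell F_k)N_{\ell-1},\\
F_kN_\ell F_k^\dagger&=(I+F_kN_\ell F_k^\dagger\Omega_\ell)F_kN_{\ell-1}F_k^\dagger .
\end{align*}
The two factors in parentheses have the same determinant. Hence $I_\ell/B$ tends to the mean of $\log(\det N_\ell/\det N_{\ell-1})$. These limits sum to $\log\det\Sigma=C$, so the rate $R$ is supported for large $B$ and small $\epsilon$.

Each layer message has at most $n(B+1)C$ nats. If $B+1\ge2L$, forwarding it takes at most $\lceil(B+1)/2L\rceil\le(B+1)/L$ blocks. All $L$ rounds therefore fit in $B+1$ blocks.
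\end{IEEEproof}

The listeners' power does not depend on $B$ or $\epsilon$. This is why the rate can tend to $C$ at a fixed power.

\section{Equal-Rate Capacity}

\subsection{The Three-Way Channel}

\begin{theorem}\label{thm:three}
Consider a three-way channel with any numbers of antennas and six non-zero link matrices, and fix $P_1$.
\begin{enumerate}
\item[(a)] Suppose that the channel is splittable. For all $R_2,R_3\ge0$, there is a finite $P^\star$ such that $(C,R_2,R_3)$ lies in the capacity region whenever $P_2,P_3\ge P^\star$. In particular, the equal-rate capacity is exactly $C$ for all sufficiently large finite $P_2$ and $P_3$.
\item[(b)] Suppose that the channel is not splittable. For all finite $P_2$ and $P_3$, the largest $R_1$ in the capacity region is strictly less than $C$, and so is the equal-rate capacity.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
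Part (b) is Lemma~\ref{lem:strict}. For part (a), take $L=2$ and
\[
N_1=(I-F_b^\dagger\Delta_b^{-1}F_b)^{-1}.
\]
By \eqref{eq:split} and $M\prec I$, this is a staircase whose steps are assigned to $b$ and $a$. Apply Lemma~\ref{lem:air} with $R_0=4C+\max\{R_2,R_3\}$, and set $P^\star=P_0$.

Node 1 sends $J$ frames at a rate $R<C$. The listeners decode each frame during the next one, using Lemma~\ref{lem:layers}. One closing frame is added for the last decoding. The remaining side-message rate carries $W_2$ and $W_3$ to all nodes.

For fixed $B$, $\epsilon$, and $J$, the total error probability vanishes as $n\to\infty$. The power constraints hold for every choice of codebooks, so a good deterministic code exists. Letting $J\to\infty$ and $R\to C$ puts $(C,R_2,R_3)$ in the capacity region. Taking $R_2=R_3=C$ and using Lemma~\ref{lem:cut} gives the equal-rate capacity.
\end{IEEEproof}

As an example, let the listeners have one antenna each, and let
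\[
H=\begin{bmatrix}\sqrt2&1\\ \sqrt2&-1\end{bmatrix}.
\]
Water-filling uses both modes exactly when $P_1>\frac14$. So finite cooperation power attains $C$ if and only if $P_1>\frac14$. At $P_1=\frac54$, we have $C=\log8$, and
\[
\Lambda=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
\Psi=\frac1{\sqrt{24}}\begin{bmatrix}5&1\\1&5\end{bmatrix}.
\]

\begin{remark}
The cooperation must be both two-way and in band. If $G_{ab}=0$, as in the relay channel, then \eqref{eq:S2} forces $\Lambda$ to be block diagonal. The same holds if the listeners cooperate over separate Gaussian channels. Such channels are modeled by receive antennas that do not hear node 1, so $\Pi_bG_{ab}=0$. In the example, Lemma~\ref{lem:strict} shows that neither arrangement attains $C$ at any finite power.
\end{remark}

\subsection{The Four-Way Channel}

The two transmit antennas now belong to different nodes. The senders must share their messages without taking any power or rate from the MIMO signal.

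Let $h_1,h_2$ be the columns of $H$, and put $c=|h_1^\dagger h_2|$ and $d=|\det H|^2$. Full power is optimal in \eqref{eq:C}. With an input correlation of modulus $\rho$ and the best phase, the determinant is $1+\|H\|^2+2c\rho+d(1-\rho^2)$. Thus $\Lambda$ is non-singular exactly when $c<d$. In that case, $\rho=c/d$ and
\begin{equation}\label{eq:C4}
C=\log\big(1+\|H\|^2+d+c^2/d\big).
\end{equation}

\begin{theorem}\label{thm:four}
Fix the eight gains between the two pairs of a four-way channel. Suppose that $c<d$ and that $\Lambda$ is not diagonal. There is a finite $g^\star$ such that the following hold whenever $|G_{12}|,|G_{21}|,|G_{34}|,|G_{43}|\ge g^\star$, with $C$ given by \eqref{eq:C4}.
\begin{enumerate}
\item[(a)] A non-negative tuple $(R_1,R_2,0,0)$ lies in the capacity region if and only if $R_1+R_2\le C$. The region is the same if node 3 needs only $W_1$ and node 4 needs only $W_2$.
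\item[(b)] If, in addition,
\begin{equation}\label{eq:return}
C<\log\big(1+(|G_{31}|+|G_{41}|)^2\big),
\end{equation}
then the equal-rate capacity is exactly $C/2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:four}]
All the upper bounds follow from Lemma~\ref{lem:cut}. For achievability, let $g$ be the smallest magnitude of the four gains within the pairs. Fix rates with $R_1+R_2<C$. In part (b), all four rates are equal.

The channel is splittable, and the filter of Lemma~\ref{lem:filter} depends only on $H$. Apply Lemma~\ref{lem:air} with $R_0=9C$ as if $G_{34}=G_{43}=1$. Each listener divides the resulting input by its true gain to the other. Its cooperation signal then has norm at most $\sqrt{nP_0}/g$ per block, where $P_0$ does not depend on $g$. This meets the power constraint for large $g$.

{\em Step 1: A layer that starts at one sender.} Fix $i\in\{1,2\}$. The rows $\Psi_a,\Psi_b$ are linearly independent, so we can name the listeners such that $h_i$ is not parallel to $\Psi_a^\dagger$. Since $\Psi_{ab}\ne0$, there are $\alpha\in\mathbb C$ and $\lambda\ne0$ with
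\[
\alpha\Psi_a^\dagger+\overline{\Psi_{ab}}\,\Psi_b^\dagger=\lambda h_i .
\]
For $\beta>2|\alpha|$ and $\tau>0$, define on the circle
\begin{align*}
w&=\beta+\alpha z^{-1}+\bar\alpha z, & N_1&=I+w^{-1}F_b^\dagger F_b,\\
u&=z^2wN_1F_a^\dagger, & N_2&=N_1+\tau uu^\dagger .
\end{align*}
Here $w>0$, and $F_k^\dagger=e_k+z^{-1}\Psi_k^\dagger$, where $e_k$ is a coordinate vector. Hence
\[
u=z^2\big[wF_a^\dagger+(F_bF_a^\dagger)F_b^\dagger\big]=\sum_{m=0}^3u_mz^m .
\]
The coefficient of $z^{-1}$ in $F_bF_a^\dagger$ is $\overline{\Psi_{ab}}$, so $u_0=\lambda h_i$.

The Sherman--Morrison formula gives
\[
I-N_1^{-1}=\mu_bF_b^\dagger F_b,\qquad N_1^{-1}-N_2^{-1}=\mu_aF_a^\dagger F_a,
\]
with $0\le\mu_b\le1/w$ and $0\le\mu_a\le\tau w^2$. Choose $\beta$ large and then $\tau$ small, so that $\mu_k\le1/\Delta_k$ on the circle for both $k$. Set
\[
N_3=\big(I-\Delta_a^{-1}F_a^\dagger F_a-\mu_bF_b^\dagger F_b\big)^{-1},\qquad N_4=\Sigma .
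\]
By \eqref{eq:split}, this is a staircase whose steps are assigned to $b,a,a,b$. All its parameters depend only on $H$ and $i$.

Layer 2 has spectrum $\tau uu^\dagger$. Its codewords can therefore be generated as
\[
S_2^{(t)}=\sqrt\tau\sum_{m=0}^3u_ms^{(t-m)},
\]
where $s^{(-3)},\dots,s^{(B)}$ are rows of $n$ independent $\mathcal{CN}(0,1)$ entries. In \eqref{eq:send}, we now have $K^\star H^\dagger\Lambda^{-1}=H^{-1}$ and $H^{-1}u_0=\lambda e_i$. So in block $t$, the row $s^{(t)}$ enters only the input of sender $i$.

{\em Step 2: Sharing the messages.} We use doubly-indexed codewords and backward decoding, as in~\cite{willems,ong}. Suppose that both senders know all the layer messages of a frame, and let $v$ be the message of layer 2. For $t<0$, index $s^{(t)}$ by $v$. For $t\ge0$, index it by $(v,f_t)$, where the {\em fresh index} $f_t$ has $4nC$ nats and is chosen by sender $i$. All rows are drawn independently. For a listener that knows the fresh indices, this is a codebook of the kind used in Lemma~\ref{lem:layers}.

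The other sender $j$ can form its input for block $t$ once it knows the earlier fresh indices. After the block, it subtracts the known part of sender $i$'s signal. What remains is $G_{ij}\lambda\sqrt{(1-\epsilon)\tau}\,s^{(t)}$ plus a disturbance. In a regular block, the disturbance has norm at most $(|G_{3j}|+|G_{4j}|+\sqrt2)\sqrt n$.

Fix $\eta>0$ with $e^{4C+1}\eta^2<1$. If $g$ is large, nearest-neighbor decoding finds $f_t$ unless another candidate row lies within $\eta\sqrt n$ of the sent row. A ball of this radius has $\mathcal{CN}(0,I)$ probability at most $(\eta^2n)^n/n!\le(e\eta^2)^n$. By the union bound, the error probability vanishes. Since $\epsilon\le\frac12$, the required $g$ does not depend on $B$, $\epsilon$, or the rates.

{\em Step 3: The schedule.} A {\em period} consists of a frame with $i=1$ followed by a frame with $i=2$. A {\em session} consists of $J+1$ periods, as shown in Table~\ref{tab}. In period $p\le J$, the fresh indices of sender $i$ carry a new portion $W_{i,p}$ of its message, of $2n(B+1)R_i$ nats. This uses at most half of each fresh index. Both senders then know $\boldsymbol W_p=(W_{1,p},W_{2,p})$, and they send it in the layers of period $p+1$.

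\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{One Session of the Four-Way Scheme}
\label{tab}
\centering
\begin{tabular}{c||ccccc}
Period & $1$ & $2$ & $\cdots$ & $J$ & $J+1$\\ \hline
Fresh indices & $\boldsymbol W_1$ & $\boldsymbol W_2$ & $\cdots$ & $\boldsymbol W_J$ & dummy\\
Layers & dummy & $\boldsymbol W_1$ & $\cdots$ & $\boldsymbol W_{J-1}$ & $\boldsymbol W_J$
\end{tabular}
\end{table}

The listeners decode the periods in the order $J+1,\dots,2$. When they reach a period, they already know its fresh indices, so Lemma~\ref{lem:layers} applies. This decoding uses side-message rate $8C$ and takes place during the next session. One closing session with dummy layers is added. The rate loss vanishes as $J$ and the number of sessions grow. For fixed values of these, the union bound shows that the total error probability vanishes with $n$. This proves part (a).

{\em Step 4: The return messages.} By \eqref{eq:return}, there is a $\theta\in(0,1)$ such that $C<\log(1+\gamma)$, where $\gamma=\theta^2(|G_{31}|+|G_{41}|)^2$. In each block, the listeners exchange new portions of $W_3$ and $W_4$, using the remaining side-message rate. In the next block, both add to their inputs a common codeword for these two portions. The codebook has rate $C$ and independent $\mathcal{CN}(0,\theta^2)$ entries. The listeners rotate their copies so that the copies add coherently at node 1.

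A codeword of norm above $(1+\theta)\sqrt n/2$ is replaced by zero, which happens with vanishing probability. For large $g$, each listener's total energy is then at most $n$ per block. Each listener subtracts the other's copy of the codeword, so Lemma~\ref{lem:air} is unaffected.

After decoding the current fresh index, if there is one to decode, node 1 knows $X_2$ and subtracts it. It is left with the output $y$ of a Gaussian channel with signal-to-noise ratio $\gamma$, plus the listeners' cooperation signals. For any fixed $\nu>0$ and large $g$, these signals have total norm at most $\nu\sqrt n$.

Node 1 looks for the unique codeword whose noiseless received version lies within $(1+2\nu)\sqrt n$ of its observation. The sent word passes this test with probability tending to one. A wrong word can pass only if it lies within $(1+3\nu)\sqrt n$ of $y$, and it is independent of $y$. Given $y$, the Chernoff bound shows that this has probability at most
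\[
(1+\gamma)^{-n}\exp\Big[n(1+3\nu)^2-\frac{\|y\|^2}{1+\gamma}\Big].
\]
Since $\|y\|^2/n\to1+\gamma$ in probability, decoding is reliable for a sufficiently small $\nu$.

Node 1 passes the decoded portions to node 2 in its fresh indices of the next period. As $R_3+R_4<C$, they fit in the unused half of these indices. Both listeners already know these portions, so Step 3 is unchanged. All nodes now obtain all messages. None of the requirements on $g$ depends on how close the common rate is to $C/2$. This proves part (b).
\end{IEEEproof}

Part (a) gives, under its hypotheses, the exact capacity region of the two-user Gaussian interference channel with in-band cooperation at both ends. The hypotheses of part (b) define an open set that contains reciprocal channels. For example, take $G_{ji}=G_{ij}$, $h_1=(2,2)^{\mathsf T}$, and $h_2=(\frac12,-\frac12)^{\mathsf T}$. Then $c=0$, $d=4$, $\Lambda_{ab}=\frac{15}4$, and $C=\log13.5<\log17$. With sufficiently strong links within the pairs, the equal-rate capacity is $\frac12\log13.5$.

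\section{Concluding Remarks}

We have determined when two nodes of a Gaussian three-way channel with non-zero links can receive at the full-cooperation rate with finite power. We have also given an open class of single-antenna four-node networks in which virtual MIMO has no rate loss.

Theorem~\ref{thm:three} extends to one sender and any number of listeners, under an extra antenna condition. Assume that all links are non-zero, and that the stacked matrix from each listener to all the other listeners has full row rank. Then the theorem holds with ``splittable'' replaced by
\begin{equation}\label{eq:many}
\rank\Lambda=\sum_k\rank\Lambda_{kk}.
\end{equation}

If \eqref{eq:many} fails, then $\mathcal R_a\not\subseteq\ran\Lambda$ for some listener $a$. Merging the other listeners into one node gives a three-way channel that violates \eqref{eq:S1}, and Lemma~\ref{lem:strict} applies.

If \eqref{eq:many} holds, project the outputs as before. Let $m_1<\dots<m_p$ be the distinct eigenvalues of $M$, and put $\rho_j=\frac12\sqrt{m_1/m_j}$. Let $F(z)$ act on the $j$-th eigenspace as the scalar
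\[
(1+z/\rho_j)\prod_{l\ne j}(1+\rho_lz).
\]
Then $F(0)=I$, and on the circle
\[
FM^{-1}F^\dagger=\frac4{m_1}\prod_l|1+\rho_lz|^2\,I\succ0 .
\]
The protocol of Lemma~\ref{lem:air} implements this filter as follows. Each listener's share contains its own cleaned output and the negatives of its analog contributions to the others, so the shares sum to $U$. The listener applies the delayed taps of $F$ to its past shares. It multiplies the rows meant for the others by a right inverse of its stacked link matrix, and rounds the result. The digital codewords are sent in turn. Lemma~\ref{lem:layers} then applies with one step per listener, with $p$ blocks lost per frame instead of one.

Three questions remain open here. We have not found the smallest thresholds $P^\star$ and $g^\star$, and our packing estimates are crude. We have not settled the case of three or more single-antenna listeners, where one input must serve several receivers at once. Finally, our scheme needs fixed, exactly known gains, so it does not determine the capacity region of the phase-fading channel of~\cite{ong}.

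\end{document}
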